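\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{test}{Test}[section]
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\cT{\mathcal{T}}
\def\cI{\mathcal{I}}
\def\cU{\mathcal{U}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Id}{Id}

\title{\textbf{Maximum entropy tests for ERGM coefficients:\\ sample complexity and graph reconstruction}}
\author{Claude}
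\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ independent networks on $m$ vertices are drawn from a dense exponential random graph model (ERGM) with an arbitrary finite list of motifs. We determine how large $n$ must be to decide whether a given coefficient vanishes when all the other coefficients are unknown.

Consistent testing is possible if and only if $nm^{4-r}\to\infty$. The integer $r$ does not depend on the parameter. It is the least $v$ such that the counts of subgraphs with at most $v$ vertices in the tested motif are not a linear combination of the same counts in the other motifs. The result holds on an open set of parameters that contains the whole ferromagnetic regime, subcritical or supercritical, apart from critical and coexistence points. One consequence is that the Kelly--Ulam reconstruction conjecture is equivalent to a sample complexity bound for ERGMs.

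We also show that a quadratic form in the vector Lagrange multiplier of an entropy maximization problem is asymptotically chi-squared whenever $n\to\infty$, however slowly, and has optimal local power for a single coefficient. This confirms a conjecture of Ghosh, Karmakar and Lahiry. The proofs rest on an asymptotic formula for the Fisher information that is accurate at all of its scales, which we derive from bounds of every order on the dependence between edges.
\end{abstract}

\tableofcontents

\section{Introduction}

An exponential random graph model attaches a coefficient to each of finitely many motifs, such as edges, stars and triangles \cite{FS}. The basic inferential question is whether a given coefficient is zero, that is, whether a motif has any effect once the others are accounted for. We answer this question for dense ERGMs when the data are $n$ independent networks on $m$ vertices and $m$ grows.

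\subsection{Inference in dense ERGMs}

\subsubsection{Estimation and testing}
To first order, a dense ferromagnetic ERGM looks like an Erd\H{o}s--R\'enyi graph or a mixture of such graphs \cite{BBS,CD}. Its graph limit therefore typically reveals only one function of the parameter. Finer statistics do better in special cases. The two-star model can be estimated from one graph \cite{MX}, and tested against the Erd\H{o}s--R\'enyi model \cite{BN}. Mukherjee, Sen and Wu \cite{MSW} study pseudolikelihood from one graph in the edge--triangle and edge--three-star models, and show that it is ill-conditioned in ferromagnetic regimes. Xu and Reinert \cite{XR} give a kernel Stein test of a fully specified model.

For general motifs, the closest result that we know is due to Liu, Liu and Lu \cite[Theorem 2.4]{LLL}. In the subcritical and Dobrushin regions, they show that the Fisher information is a rank one matrix of order $m^2$ plus an error $O(m)$. Inference on one coefficient is governed by the \emph{inverse} of the Fisher information, and so by the content of this error term.

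\subsubsection{Fluctuations of motif counts}
For independent edges, the orthogonal decomposition of Janson and Nowicki \cite{JN,Janson} describes the fluctuations of motif counts at every order. For ERGMs, concentration inequalities and Hoeffding-type expansions appear in \cite{GN,SS}. Central limit theorems at the leading order are proved in \cite{FLSZ}, and in \cite{Winstein} for the supercritical regime. Fang, Liu, Su and Wang \cite{FLSW} reach the next order for the two-star count. Our problem requires exact variance asymptotics at all orders.

\subsection{Testing based on maximum entropy}

Ghosh, Karmakar and Lahiry \cite{GKL} proposed to reweight a sample of networks by maximizing entropy under a motif count constraint, and to use the Lagrange multiplier as a test statistic. For dense ERGMs they obtain a one-sided test of one expected motif count. It requires a subcritical ferromagnetic parameter and $\binom m2=o(\log n)$. They conjecture that constraining several motif counts, and using a quadratic form in the resulting vector multiplier, yields tests of coefficient nullity. They also ask for limit distributions in the dense regime.

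\medskip\noindent\textbf{Our Contributions}:

\medskip\noindent\textit{The sample complexity of each coefficient.}
To the $k$th motif of a model we attach an integer $r_k$, its \emph{resolution}, computed by linear algebra from the subgraph counts of the motifs. The $k$th coefficient can be consistently tested or estimated exactly when $nm^{4-r_k}\to\infty$ (Theorem \ref{thm:sample}). Thus the required number of networks is always polynomial in $m$. When $r_k\ge5$ it increases with the size of the networks.

\medskip\noindent\textit{An optimal Lagrange multiplier test.}
We construct the test conjectured in \cite{GKL} and find its limit law under the sole condition $n\to\infty$ (Theorems \ref{thm:normal} and \ref{thm:test}). It is two-sided, and it remains valid when the nuisance coefficients cannot be consistently estimated. For one coefficient its local power is optimal, including the constant.

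\medskip\noindent\textit{The Fisher information at every scale.}
We find the variance of every linear combination of motif counts up to a factor $1+o(1)$, however much cancellation it contains (Theorem \ref{thm:var}). The interaction enters the formula through only three numbers.

\medskip
These results hold on an open set that contains every \emph{stable} parameter, in the sense of Section \ref{sec:stable}. For completely arbitrary parameters we prove a polynomial upper bound (Theorem \ref{thm:all}).

\subsection{Outline of the paper}
Section \ref{sec:background} describes the model and the entropy maximization problem. Section \ref{sec:main} states the results, and Section \ref{sec:discussion} discusses their limits. The proofs are in the appendices.

\subsection{Notations}
A \emph{motif} is a nonempty finite simple graph without isolated vertices, considered up to isomorphism. It may be disconnected. We write $v(F)$, $e(F)$ and $\aut(F)$ for its numbers of vertices, edges and automorphisms. The number of copies of $F$ in $G$, not necessarily induced, is $\cT(F,G)$. For $G$ on $m$ vertices,
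\[
t(F,G)=\frac{\aut(F)\,\cT(F,G)}{(m)_{v(F)}},\qquad (m)_v=m(m-1)\cdots(m-v+1).
\]
We put $I(a)=a\log a+(1-a)\log(1-a)$, $\sigma(z)=e^z/(1+e^z)$ and $\logit=\sigma^{-1}$.

Limits are taken as $m\to\infty$, with $n=n_m$. The notations $a\lesssim b$ and $a=O(b)$ mean that $|a|\le Cb$ for large $m$, where $C$ may depend on the motifs and on a compact parameter set. All estimates and limits are uniform over that set, so the true parameter may vary with $m$.

\section{Background}\label{sec:background}

\subsection{Exponential random graph model}
Fix distinct motifs $T_1,\dots,T_K$, with $T_1$ an edge, and write $v_k=v(T_k)$ and $e_k=e(T_k)$. For $\beta\in\R^K$, the ERGM on the vertex set $[m]$ is
\begin{equation}\label{eq:model}
\P_\beta(G)=\exp\{\beta\cdot Y(G)-\psi(\beta)\},\qquad Y_k(G)=m^2\,t(T_k,G).
\end{equation}
As in \cite{FS,FLSW,LLL}, the sufficient statistics are multiples of the motif counts. The variant with homomorphism densities, used in \cite{CD,GKL}, is treated in Proposition \ref{prop:hom}. The Fisher information of one network is $\Sigma_\beta=\nabla^2\psi(\beta)=\Cov_\beta(Y)$. We write
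\[
\|\theta\|_\beta^2=\theta^\top\Sigma_\beta\theta,\qquad \mu(F)=\E_\beta\, t(F,G).
\]

\subsection{Graph limits and stable parameters}\label{sec:stable}
For a graphon $W$, let $t(F,W)$ be the usual homomorphism density and $\|W\|_\square$ the cut norm \cite{Lovasz}. Consider the functional
\begin{equation}\label{eq:varprob}
W\longmapsto\sum_k\beta_k\,t(T_k,W)-\frac12\int_{[0,1]^2} I(W).
\end{equation}
We use two results of Chatterjee and Diaconis.
\begin{itemize}
\item In the ERGM defined with homomorphism densities, for each $\rho>0$, the graph is at cut distance more than $\rho$ from the set of maximizers of \eqref{eq:varprob} with probability at most $Ce^{-cm^2}$, for some $C,c>0$ \cite[Theorem 3.2]{CD}.
\item If $\beta_2,\dots,\beta_K\ge0$ (the \emph{ferromagnetic} case), all maximizers are constant \cite[Theorem 4.1]{CD}. They are then the maximizers of $L_\beta(a)=\sum_k\beta_ka^{e_k}-\frac12I(a)$.
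\end{itemize}

For $p\in(0,1)$ let $q=1-p$. Writing $\deg w$ for the degree of $w$ in $T_k$, define
\begin{gather*}
\gamma_0=2pq\sum_k\beta_ke_k(e_k-1)p^{e_k-2},\qquad
\gamma_1=pq\sum_k\beta_kp^{e_k-2}\sum_{w\in V(T_k)}\deg w\,(\deg w-1),\\
\Upsilon(a)=\sum_k\beta_k\sum_{w\in V(T_k)}a^{\deg w}\,p^{e_k-\deg w}.
\end{gather*}
We call $\beta$ \emph{stable} if there is $p\in(0,1)$ such that
\begin{itemize}
\item[(S1)] the constant $p$ is the only maximizer of \eqref{eq:varprob};
\item[(S2)] $p$ is the only maximizer of $\Upsilon-I$ on $[0,1]$;
\item[(S3)] $\gamma_0<1$ and $\gamma_1<1$.
\end{itemize}
Condition (S2) is the analogue of (S1) for the neighbourhood of one vertex, and (S3) is a nondegeneracy condition. The coefficients may have either sign. Differentiating $L_\beta$ shows that
\begin{equation}\label{eq:fixed}
\logit p=2\sum_k\beta_ke_kp^{e_k-1}.
\end{equation}

\begin{lemma}\label{lem:ferro}
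If $\beta_2,\dots,\beta_K\ge0$ and $L_\beta$ has a unique global maximizer $p$, with $L_\beta''(p)<0$, then $\beta$ is stable.
\end{lemma}

\begin{proof}
Condition (S1) follows from the result just quoted. For $0\le d\le e$, the weighted AM--GM inequality gives $a^dp^{e-d}-p^e\le\frac de(a^e-p^e)$, with equality for the edge. The degrees in $T_k$ sum to $2e_k$, so
\[
(\Upsilon-I)(a)-(\Upsilon-I)(p)\le2\{L_\beta(a)-L_\beta(p)\}.
\]
This gives (S2). Finally, $L_\beta''(p)=(\gamma_0-1)/(2pq)$. The sum $\sum_w\deg w(\deg w-1)$ counts ordered pairs of adjacent edges, so $0\le\gamma_1\le\gamma_0/2$. This gives (S3).
\end{proof}

The lemma covers the subcritical regime of \cite{GKL}, and the supercritical regime away from phase coexistence and degenerate maxima.

\subsection{Hypothesis testing via the MaxEnt principle}\label{sec:maxent}
Let $G_1,\dots,G_n$ be independent with law $\P_\beta$. Given a target $\tau\in\R^K$, put $h_i=Y(G_i)-\tau$. Maximize $-\sum_iw_i\log w_i$ over probability vectors satisfying $\sum_iw_ih_i=0$. An interior solution has $w_i\propto e^{-\hat\lambda\cdot h_i}$, where the Lagrange multiplier $\hat\lambda\in\R^K$ solves
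\begin{equation}\label{eq:root}
\sum_{i=1}^nh_i\,e^{-\hat\lambda\cdot h_i}=0.
\end{equation}
This is the vector form of the construction in \cite{GKL}. Let $\bar h$ be the mean of the $h_i$, and let $\hat\Sigma$ be the empirical covariance matrix of the $Y(G_i)$. We shall use the event
\[
\cA_n=\{\hat\Sigma\text{ is invertible and }n\,\bar h^\top\hat\Sigma^{-1}\bar h\le\log n\}.
\]
Outside $\cA_n$ the target is grossly at odds with the data, and our tests reject.

For a fixed distribution, tests based on such multipliers are classical \cite{Silvey,ISJ}. Our treatment of nuisance parameters follows Neyman's $C(\alpha)$ principle \cite{Neyman}. The difficulty here is that the eigenvalues of $\Sigma_\beta$ have many different orders in $m$, and some of them may tend to zero.

\section{Main Results}\label{sec:main}

\subsection{Generalities}
Lemma \ref{lem:field} below provides an open set $\cU\subset\R^K$ that contains every stable parameter. On $\cU$ the density $p=p(\beta)$ is continuous and satisfies \eqref{eq:fixed} and (S3). Unless stated otherwise, \emph{the parameter ranges over a fixed compact convex set $\Theta\subset\cU$.}

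For $u\in\R^K$ and a motif $F$, put
\[
M_F(u)=\sum_ju_j\,\cT(F,T_j),\qquad \cN_v=\{u:M_F(u)=0\text{ whenever }v(F)\le v\}.
\]
The \emph{resolution} of $T_k$ in the model is
\begin{equation}\label{eq:res}
r_k=\min\{v:\ u_k=0\text{ for all }u\in\cN_v\}.
\end{equation}
Let $d_k$ be the largest $v_j$ such that $T_j$ contains a copy of $T_k$. The equations $M_{T_j}(u)=0$, for $T_j$ containing $T_k$, form a unitriangular system in the corresponding $u_j$. Hence $2\le r_k\le d_k$.

Let $\ell_1(F)$ and $\ell_2(F)$ be the numbers of edges of $F$ with exactly one and exactly two endpoints of degree one. Define
\begin{gather}
\kappa_F=\aut(F)\,(q/p)^{e(F)}(1-\gamma_1)^{-\ell_1(F)}(1-\gamma_0)^{-\ell_2(F)},\\
\cI_k(\beta)=p^{2e_k}\min\Big\{\sum_{v(F)=r_k}\kappa_FM_F(u)^2:\ u\in\cN_{r_k-1},\ u_k=1\Big\}.\label{eq:eff}
\end{gather}
By \eqref{eq:res}, this least squares problem is feasible and its minimum is positive.

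\subsection{The Fisher information}

\begin{theorem}\label{thm:var}
Let $H_1,\dots,H_L$ be distinct motifs, which need not belong to the model, and let $f_u=\sum_ju_j\,t(H_j,G)/\mu(H_j)$. Uniformly in $u\in\R^L$,
\begin{gather}
\Var_\beta f_u=(1+o(1))\sum_F\frac{\kappa_F}{m^{v(F)}}\Big(\sum_ju_j\,\cT(F,H_j)\Big)^2,\label{eq:var}\\
\E_\beta(f_u-\E_\beta f_u)^4\lesssim(\Var_\beta f_u)^2.\label{eq:four}
\end{gather}
\end{theorem}

For independent edges, $\gamma_0=\gamma_1=0$ and \eqref{eq:var} follows from the classical decomposition \cite{Janson}. In general, the division by the exact means $\mu(H_j)$ is what makes the coefficients in \eqref{eq:var} purely combinatorial.

\begin{corollary}\label{cor:fisher}
For each $v\ge2$, the matrix $\Sigma_\beta$ has exactly $\dim\cN_{v-1}-\dim\cN_v$ eigenvalues of order $m^{4-v}$. Moreover,
\begin{equation}\label{eq:inv}
(\Sigma_\beta^{-1})_{kk}=(1+o(1))\,\frac{m^{r_k-4}}{\cI_k(\beta)}.
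\end{equation}
\end{corollary}

\subsection{Asymptotic normality of the Lagrange Multiplier}
Fix a nonempty set $J\subseteq[K]$ and $b\in\R^J$, and consider
\[
\mathbb H_0:\beta_J=b\qquad\text{vs}\qquad\mathbb H_1:\beta_J\ne b.
\]
The case $J=[K]$ is goodness of fit to a specified model, and the case $b=0$ is coefficient nullity. Assume that $\Theta_0=\{\beta\in\Theta:\beta_J=b\}$ is nonempty. Let $\tilde\beta$ maximize the likelihood over $\Theta_0$, and let $\hat\lambda$ solve \eqref{eq:root} with the target $\tau=\E_{\tilde\beta}Y$.

\begin{theorem}\label{thm:normal}
Let $n\to\infty$ and $\beta\in\Theta_0$. With probability tending to one, $\cA_n$ holds and $\hat\lambda$ exists and is unique. Further,
\begin{equation}\label{eq:normal}
\sqrt n\,\Sigma_\beta^{1/2}(\tilde\beta+\hat\lambda-\beta)\xrightarrow{d}N(0,\Id).
\end{equation}
In particular, $\{nm^{4-r_k}\cI_k(\beta)\}^{1/2}\,\hat\lambda_k\xrightarrow{d}N(0,1)$ for $k\in J$.
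\end{theorem}

The estimator $\tilde\beta$ need not be consistent, and it may lie on the boundary of $\Theta_0$.

\subsection{Goodness-of-fit and coefficient nullity tests}

\begin{test}\label{test:one}
Let $\mathrm{LM}=n\,\hat\lambda_J^\top[(\hat\Sigma^{-1})_{JJ}]^{-1}\hat\lambda_J$, with $\mathrm{LM}=\infty$ if $\cA_n$ fails or $\hat\lambda$ does not exist. Reject $\mathbb H_0$ if $\mathrm{LM}>\chi^2_{|J|,1-\alpha}$.
\end{test}

Write $\Pi_d(\Delta^2)$ for the probability that a chi-squared variable with $d$ degrees of freedom and noncentrality $\Delta^2$ exceeds $\chi^2_{d,1-\alpha}$.

\begin{theorem}\label{thm:test}
Let $n\to\infty$.
\begin{itemize}
\item[(a)] For $\beta\in\Theta_0$, we have $\mathrm{LM}\xrightarrow{d}\chi^2_{|J|}$. For every $\beta\in\Theta$, the power is at least
\[
\Pi_{|J|}\Big(n\,(\beta_J-b)^\top[(\Sigma_\beta^{-1})_{JJ}]^{-1}(\beta_J-b)\Big)-o(1).
\]
\item[(b)] For the hypothesis $\beta_k=0$, the power is at least $\Pi_1\big(nm^{4-r_k}\cI_k(\beta)\beta_k^2\big)-o(1)$.
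\item[(c)] Let $\beta^0$ be an interior point of $\Theta$ with $\beta^0_k=0$. There is $\delta_0>0$ with the following property. Suppose that $0<\delta_m\le\delta_0$ and $nm^{4-r_k}\cI_k(\beta^0)\delta_m^2\to\Delta^2<\infty$. Then there are $\beta^\pm\in\Theta$ with $\beta^\pm_k=\pm\delta_m$ at which the test in (b) has limiting power $\Pi_1(\Delta^2)$. Every test of asymptotic level $\alpha$ at $\beta^0$ has average power at most $\Pi_1(\Delta^2)+o(1)$ at $\beta^+$ and $\beta^-$.
\end{itemize}
\end{theorem}

\subsection{Two sample test}
Let $G_1',\dots,G_n'$ be a second, independent sample from $\P_{\beta'}$, with $\beta'\in\Theta$. Take the target $\tau=n^{-1}\sum_iY(G'_i)$ in \eqref{eq:root}. The following test needs no model fitting.

\begin{test}\label{test:two}
Reject $\beta=\beta'$ if $\cA_n$ fails, if $\hat\lambda$ does not exist, or if $\frac n2\hat\lambda^\top\hat\Sigma\hat\lambda>\chi^2_{K,1-\alpha}$.
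\end{test}

\begin{theorem}\label{thm:two}
If $n\to\infty$, Test \ref{test:two} has asymptotic level $\alpha$. Its power tends to one if $\max_k nm^{4-r_k}(\beta_k-\beta'_k)^2\to\infty$.
\end{theorem}

\subsection{Sample complexity}
Let $\hat\beta$ maximize the likelihood over $\Theta$.

\begin{theorem}\label{thm:sample}
Suppose that $\Theta$ has an interior point with $\beta_k=0$. For an arbitrary sequence $n=n_m\ge1$, the following are equivalent.
\begin{itemize}
\item[(i)] $nm^{4-r_k}\to\infty$.
\item[(ii)] $\hat\beta_k$ is a uniformly consistent estimator of $\beta_k$ on $\Theta$.
\item[(iii)] For every $\delta>0$, there are tests of $\beta_k=0$ against $|\beta_k|\ge\delta$ whose two error probabilities tend to zero uniformly on $\Theta$.
\end{itemize}
If $n\to\infty$, then $\hat\beta_k-\beta_k=O_P\big((nm^{4-r_k})^{-1/2}\big)$.
\end{theorem}

The next proposition computes some resolutions. The \emph{deck} of a graph is the multiset of isomorphism types of its vertex-deleted subgraphs.

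\begin{proposition}\label{prop:examples}
\leavevmode
\begin{itemize}
\item[(a)] If every motif contained in some $T_j$ belongs to the model, then $r_k=d_k$ for all $k$.
\item[(b)] If the model consists of $K$ cliques, or of $K$ stars, then $r_k=K+1$ for all $k$, whatever their sizes.
\item[(c)] Let $K=3$, and let $T_2,T_3$ be connected graphs on $d\ge7$ vertices. Then $r_2=d$ if they have the same deck, and $r_2\le d-1$ otherwise.
\end{itemize}
\end{proposition}

For example, consider the Markov graph model of \cite{FS}, with the triangle and the stars with $1,\dots,s$ edges, where $s\ge3$. By (a), one network suffices for the triangle coefficient. Every other coefficient, including that of the edge, requires $n\gg m^{s-3}$. For the largest star, $\cI_k=s!\,\{pq/(1-\gamma_1)\}^s$.

The Kelly--Ulam reconstruction conjecture asserts that every graph on at least three vertices is determined by its deck. It is known for disconnected graphs and for graphs on at most six vertices \cite{Kelly,McKay}. Theorem \ref{thm:sample} and part (c) therefore give the following, with $\Theta$ a small ball around the origin.

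\begin{corollary}
The reconstruction conjecture is true if and only if, in every model as in Proposition \ref{prop:examples}(c), the hypothesis $\beta_2=0$ can be tested consistently whenever $n\gg m^{d-5}$.
\end{corollary}

\subsection{Arbitrary parameters and homomorphism densities}
The next result needs no stability. It includes critical points, coexisting phases and nonconstant graph limits.

\begin{theorem}\label{thm:all}
Let $\Theta$ be any compact convex subset of $\R^K$. Then $(\Sigma_\beta^{-1})_{kk}\lesssim m^{d_k-4}$. For all $n\ge1$, with probability at least $1-1/(nm)$,
\[
(\hat\beta_k-\beta_k)^2\lesssim\frac{m^{d_k-4}\log(nm)}{n}.
\]
\end{theorem}

For the models of Proposition \ref{prop:examples}(a), stable parameters are thus the hardest ones, up to a logarithm.

A \emph{quotient} of a motif is a simple graph obtained by identifying sets of pairwise nonadjacent vertices and merging parallel edges.

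\begin{proposition}\label{prop:hom}
Replace $t(T_k,G)$ in \eqref{eq:model} by the homomorphism density, and define $\Sigma_\beta$ accordingly. There is an open set containing all stable parameters on which Theorem \ref{thm:var}, the limit \eqref{eq:normal}, Theorem \ref{thm:test}(a), and the implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) of Theorem \ref{thm:sample} remain true. If the list of motifs is closed under quotients, then (iii)$\Rightarrow$(i) also remains true.
\end{proposition}

The last condition holds for cliques, for the Markov graph model, and for the list of all motifs with at most $d$ vertices.

\subsection{Two key technical ingredients}
Identify a graph with $x\in\{0,1\}^{\cE}$, where $\cE=\binom{[m]}2$. For $S\subseteq\cE$, let $V(S)$ be the set of endpoints of its edges, and put
\[
v(S)=|V(S)|,\qquad x_S=\prod_{e\in S}x_e,\qquad\mu(S)=\E_\beta x_S.
\]
If $S$ is a copy of $F$, then $\mu(S)=\mu(F)$. Let $\cH=\beta\cdot Y$, and let $\cH_e$ be the change in $\cH$ when $x_e$ is switched from $0$ to $1$.

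\begin{lemma}\label{lem:field}
There is an open set $\cU$ containing every stable parameter, and a continuous extension $p:\cU\to(0,1)$ satisfying \eqref{eq:fixed} and (S3), such that for every $N\ge1$, uniformly on compact subsets of $\cU$,
\[
\E_\beta|\cH_e-\logit p|^N\lesssim m^{-N/9}.
\]
\end{lemma}

The exponent $1/9$ is not optimal, but any positive exponent suffices. We measure the joint dependence of a set of edges by the cluster coefficient
\[
c(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\log\mu(A).
\]

\begin{lemma}\label{lem:cluster}
Uniformly on compact subsets of $\cU$, and for nonempty $S$ of any bounded size,
\begin{equation}\label{eq:cluster}
\mu(S)=p^{|S|}+o(1),\qquad |c(S)|\lesssim m^{2-v(S)}.
\end{equation}
Moreover,
\begin{equation}\label{eq:susc}
\sum_{f\ni1}\Cov_\beta(x_{12},x_f)=\frac{pq}{1-\gamma_1}+o(1),\qquad
\sum_{f\in\cE}\Cov_\beta(x_{12},x_f)=\frac{pq}{1-\gamma_0}+o(1).
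\end{equation}
\end{lemma}

The constants in \eqref{eq:susc} are those of the known degree and edge central limit theorems in the ferromagnetic case \cite{FLSZ,Winstein}. The main point of the lemma is the bound on $c(S)$ at every order.

\section{Discussion}\label{sec:discussion}

Different dense ERGMs can have the same graph limit. Our results measure how far apart such models really are. In a stable phase, a sample of $n$ networks sees a combination of motifs through its subgraphs on $v$ vertices precisely when $nm^{4-v}\to\infty$, and the maximum entropy multiplier extracts all of this information.

Several questions remain. At critical points, at coexistence and for nonconstant graph limits, we have only the upper bound of Theorem \ref{thm:all}. With homomorphism densities and a list that is not closed under quotients, we prove that $n\gg m^{r_k-4}$ is sufficient, but we do not claim that it is necessary. Test \ref{test:one} requires $\tilde\beta$ and $\E_{\tilde\beta}Y$, and we have not studied the cost of computing them. Finally, our estimates are not uniform as $p\to0$, so sparse ERGMs need a separate analysis.

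\appendix

\bigskip
Appendix \ref{app:notation} fixes notation and Appendix \ref{app:outline} outlines the argument. Appendix \ref{app:main} deduces the main theorems from Lemma \ref{lem:cluster}. Appendix \ref{app:lemmas}, which does not use Appendix \ref{app:main}, proves Lemmas \ref{lem:field} and \ref{lem:cluster}.

\section{Notational Preliminaries}\label{app:notation}

We often drop the subscript $\beta$, and we write $B\cup e$ for $B\cup\{e\}$. Unless stated otherwise, edge sets have bounded size, and implied constants may depend on the bound.

Let $\partial_B$ be the iterated difference in the coordinates $x_e$, $e\in B$. We regard $\cH$ as a multilinear polynomial on $[0,1]^{\cE}$, so that $\cH_e=\partial_e\cH$. A uniformly random copy of a fixed motif contains $B$ with probability $O(m^{-v(B)})$. Hence, on the whole cube,
\begin{equation}\label{eq:deriv}
|\partial_B\cH|\lesssim m^{2-v(B)},\qquad\text{and }\ \partial_B\cH=0\ \text{ if }|B|>\max_ke_k.
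\end{equation}
The conditional probability that $x_e=1$ given the other edges is $\pi_e=\sigma(\cH_e)$. It is bounded away from $0$ and $1$, so $\mu(S)$ is bounded away from zero and $c(S)$ is bounded. Both depend only on the isomorphism type of $S$.

For a function $g$ on the subsets of a finite set, let $\hat g(B)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}g(A)$ be its M\"obius transform, so that $g(A)=\sum_{B\subseteq A}\hat g(B)$. Thus $c=\widehat{\log\mu}$. A \emph{cover} of $B$ is a set of nonempty subsets of $B$, called blocks, whose union is $B$. Expanding $\prod_{\emptyset\ne D\subseteq A}\{1+(e^{\hat g(D)}-1)\}$, as in the Mayer expansion, gives
\begin{equation}\label{eq:cover}
\widehat{e^g}(B)=e^{g(\emptyset)}\sum_{\text{covers }\mathcal C\text{ of }B}\ \prod_{D\in\mathcal C}\big(e^{\hat g(D)}-1\big).
\end{equation}

\section{Proof Outline}\label{app:outline}

\begin{itemize}
\item \textbf{Lemma \ref{lem:field}.} Conditions (S1) and (S2) place all the $\pi_e$ near $p$. They also nearly solve a fixed point equation, whose linearization is invertible by (S3).
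\item \textbf{Lemma \ref{lem:cluster}.} The identity $\E x_Ax_e=\E x_A\pi_e$ gives an approximate linear equation for $c(S)$, with coefficient $1$, $1-\gamma_1$ or $1-\gamma_0$. Its error consists of products of cluster coefficients and of coefficients of sets with more vertices. A weak bound therefore improves itself until it reaches \eqref{eq:cluster}.
\item \textbf{Theorem \ref{thm:var}.} We replace the Hoeffding decomposition by the M\"obius transform of $A\mapsto x_A/\mu(A)$. Formula \eqref{eq:cover} expresses the mixed moments of its terms through the $c(S)$, and counting vertices identifies the leading contributions.
\item \textbf{The statistical results.} The bound \eqref{eq:four} makes $\psi$ self-concordant. We can then argue entirely in the norm $\|\cdot\|_\beta$, without consistency in the Euclidean norm.
\end{itemize}

\section{Proofs of the main Theorems}\label{app:main}

\subsection{The variance formula}

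\begin{proof}[Proof of Theorem \ref{thm:var}]
Put
\[
z_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\frac{x_A}{\mu(A)},
\]
and let $Z_F$ be the average of $z_S$ over all copies $S\subseteq\cE$ of $F$. Then $\E Z_F=0$. Averaging the identity $x_S/\mu(S)=\sum_{A\subseteq S}z_A$ over the copies of $H_j$ gives
\[
\frac{t(H_j,G)}{\mu(H_j)}=1+\sum_F\cT(F,H_j)\,Z_F.
\]
Only finitely many $F$ occur, and each $\kappa_F$ is bounded above and away from zero. It therefore suffices to prove
\begin{equation}\label{eq:Z}
\E Z_F^4\lesssim m^{-2v(F)},\qquad
m^{(v(F)+v(F'))/2}\,\E Z_FZ_{F'}=\kappa_F\mathbf 1\{F=F'\}+o(1).
\end{equation}

\emph{Step 1: an expansion.} Let $S_1,\dots,S_r$ be edge sets. Let $\mathbf S$ be their disjoint union, whose parts we call rows. For $\mathbf A=(A_1,\dots,A_r)\subseteq\mathbf S$, put
\[
g(\mathbf A)=\log\mu\Big(\bigcup_iA_i\Big)-\sum_i\log\mu(A_i).
\]
Then $\E\prod_iz_{S_i}=\widehat{e^g}(\mathbf S)$. If a block $\mathbf D$ lies in one row, then $\hat g(\mathbf D)=0$. Otherwise
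\[
\hat g(\mathbf D)=(-1)^{|\mathbf D|-|D|}c(D),
\]
where $D\subseteq\cE$ is the set of edges occurring in $\mathbf D$. To see this, expand
\[
\log\mu\Big(\bigcup_iA_i\Big)=\sum_Dc(D)\prod_{e\in D}\Big(1-\prod_i\big(1-\mathbf 1\{e\in A_i\}\big)\Big)
\]
as a polynomial in the indicators. By \eqref{eq:cover} and \eqref{eq:cluster}, $\E\prod_iz_{S_i}$ is a sum over those covers of $\mathbf S$ in which every block meets at least two rows. Each block contributes a factor $O(m^{2-v(D)})$.

\emph{Step 2: counting vertices.} Call a vertex \emph{private} if it lies in exactly one of the sets $V(S_i)$. Let $P$ be the number of private vertices, and $P_D$ the number of those in $V(D)$. Every block meeting two rows satisfies
\begin{equation}\label{eq:private}
v(D)-2\ge P_D/2.
\end{equation}
Indeed, if $v(D)=2$, then $P_D=0$. If $v(D)=3$, two edges from different rows share a vertex, so $P_D\le2$. If $v(D)\ge4$, then $v(D)-2\ge v(D)/2$. Each private vertex lies in some block, so each cover contributes $O(m^{-P/2})$.

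Now let the $S_i$ be independent uniform copies of motifs $F_i$, and put $\nu=\sum_iv(F_i)$. An overlap pattern with $P$ private vertices has at most $P+(\nu-P)/2$ vertices in all. Its probability is therefore $O(m^{P/2-\nu/2})$. Hence $\E\prod_iZ_{F_i}=O(m^{-\nu/2})$, which proves the first part of \eqref{eq:Z}.

\emph{Step 3: the leading terms for $r=2$.} Call a cover \emph{tight} if equality holds in \eqref{eq:private} for every block and each private vertex lies in exactly one block. The other covers contribute $O(m^{-\nu/2-1/2})$ to $\E Z_{F_1}Z_{F_2}$.

Equality in \eqref{eq:private} forces $(v(D),P_D)$ to be $(2,0)$, $(3,2)$ or $(4,4)$. In each case the block consists of one edge $e\in S_1$ and one edge $f\in S_2$, and its private vertices are exactly those of $e\triangle f$. Its factor in \eqref{eq:cover} is
\[
\frac{\E x_ex_f}{\mu(e)\mu(f)}-1=\frac{\Cov(x_e,x_f)}{\mu(e)^2}=O(m^{-|f\setminus e|}).
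\]
In a tight cover, each private vertex thus has degree one. Each element of $\mathbf S$ lies in exactly one block: this is clear for an edge with a private endpoint, and any other edge can only be paired with itself. So the cover is a bijection $e\mapsto f(e)$ from $S_1$ to $S_2$, and $S_2$ arises by moving some degree-one vertices of $S_1$ to distinct vertices outside $V(S_1)$. In particular, there are no tight covers unless $F_1=F_2=F$.

Conversely, fix $S_1$. Every assignment $e\mapsto f(e)$ of the kind just described determines one copy $S_2$ and one tight cover. That copy has probability $\aut(F)/(m)_{v(F)}$. In the sum over assignments, drop the requirement that the new vertices be distinct and outside $V(S_1)$. This changes the sum by $O(1/m)$, and the sum then factors over $e\in S_1$. By Lemma \ref{lem:cluster}, the factor of $e$ is, up to $o(1)$,
\[
\frac qp,\qquad\frac{q}{p(1-\gamma_1)}\qquad\text{or}\qquad\frac q{p(1-\gamma_0)},
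\]
according as $e$ has no, one or two endpoints of degree one. This proves \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fisher}]
With $u_j=\theta_j\mu(T_j)$, Theorem \ref{thm:var} gives
\[
\|\theta\|_\beta^2=(1+o(1))\sum_F\kappa_Fm^{4-v(F)}M_F(u)^2,
\]
and $|u|$ is comparable to $|\theta|$. This form is $\lesssim m^{3-v}|u|^2$ on $\cN_v$, and $\gtrsim m^{4-v}|u|^2$ on $\cN_v^\perp$. The statement on eigenvalues follows from the Courant--Fischer theorem.

Next, $1/(\Sigma_\beta^{-1})_{kk}=\min\{\|\theta\|_\beta^2:\theta_k=1\}$, which equals
\[
(1+o(1))\,p^{2e_k}m^{4-r_k}\min_{u_k=1}\sum_F\kappa_Fm^{r_k-v(F)}M_F(u)^2.
\]
Passing to a subsequence, we may assume that $\beta$ converges. A minimizer in \eqref{eq:eff} at the limit point gives the required upper bound on the last minimum.

For the lower bound, take minimizers $u^{(m)}$. The vectors $(M_F(u^{(m)}))_{v(F)\le r_k}$ are bounded, and their coordinates with $v(F)<r_k$ tend to zero. They lie in the image of $\{u_k=1\}$ under a fixed linear map, which is a closed set. Every limit point is therefore the image of some $u\in\cN_{r_k-1}$ with $u_k=1$. This gives the matching lower bound.
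\end{proof}

\subsection{Three statistical lemmas}

The first lemma is the standard consequence of self-concordance. See \cite{OB} for its use in statistics.

\begin{lemma}\label{lem:sc}
There is a constant $C_0$ such that the following holds for large $m$. Let $\beta,\beta'\in\Theta$, $\theta=\beta'-\beta$ and $\rho=\|\theta\|_\beta$. Then
\begin{equation}\label{eq:sc1}
\theta\cdot\{\nabla\psi(\beta')-\nabla\psi(\beta)\}\ge\frac{\rho^2}{1+C_0\rho}.
\end{equation}
If $C_0\rho\le1/2$, then for $0\le s\le1$,
\begin{equation}\label{eq:sc2}
e^{-4C_0\rho}\,\Sigma_\beta\preceq\Sigma_{\beta+s\theta}\preceq e^{4C_0\rho}\,\Sigma_\beta.
\end{equation}
\end{lemma}

\begin{proof}
For $a\in\R^K$, the derivative of $\|a\|^2_{\beta+s\theta}$ in $s$ is the mixed third central moment of $a\cdot Y$, $a\cdot Y$ and $\theta\cdot Y$. By Cauchy--Schwarz and \eqref{eq:four}, its absolute value is at most $2C_0\|a\|^2_{\beta+s\theta}\,\phi(s)$, where $\phi(s)=\|\theta\|_{\beta+s\theta}$. Taking $a=\theta\ne0$ gives $|(1/\phi)'|\le C_0$. Thus $\phi(s)\ge\rho/(1+C_0s\rho)$, and integrating $\phi^2$ gives \eqref{eq:sc1}. If $C_0\rho\le1/2$, then $\phi\le2\rho$. Integrating the derivative of $\log\|a\|^2_{\beta+s\theta}$ then gives \eqref{eq:sc2}.
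\end{proof}

Put $X_i=\Sigma_\beta^{-1/2}\{Y(G_i)-\nabla\psi(\beta)\}$. These vectors are independent and centered, with identity covariance. By \eqref{eq:four}, their fourth moments are bounded. If $n\to\infty$, Lyapunov's theorem and Markov's inequality give
\begin{equation}\label{eq:X}
\sqrt n\,\bar X\xrightarrow{d}N(0,\Id),\quad
\Sigma_\beta^{-1/2}\hat\Sigma\,\Sigma_\beta^{-1/2}=\Id+O_P(n^{-1/2}),\quad
\max_i|X_i|=O_P(n^{1/4}).
\end{equation}

\begin{lemma}\label{lem:mle}
\leavevmode
\begin{itemize}
\item[(a)] Let $n\to\infty$, and let $\check\beta$ maximize the likelihood over a closed convex subset of $\Theta$ containing $\beta$. Then $\|\check\beta-\beta\|_\beta=O_P(n^{-1/2})$.
\item[(b)] Let $\Theta$ be any compact convex subset of $\R^K$, and let $n\ge1$. With probability at least $1-1/(nm)$, we have $\min_{\xi\in\Theta}\|\hat\beta-\beta\|_\xi^2\lesssim n^{-1}\log(nm)$.
\end{itemize}
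\end{lemma}

\begin{proof}
(a) Let $\bar Y$ be the sample mean and $\rho=\|\check\beta-\beta\|_\beta$. Optimality gives $(\check\beta-\beta)\cdot\{\bar Y-\nabla\psi(\check\beta)\}\ge0$. By \eqref{eq:sc1},
\[
\frac{\rho^2}{1+C_0\rho}\le(\check\beta-\beta)\cdot\{\bar Y-\nabla\psi(\beta)\}\le\rho\,|\bar X|.
\]
Thus $\rho\le2|\bar X|$ whenever $C_0|\bar X|\le1/2$.

(b) The log-likelihood $l$ is $O(nm^2)$-Lipschitz. Take a net of $\Theta$ with mesh $1/(nm^2)$ and $O((nm^2)^K)$ points. The net point $\beta^\sharp$ nearest to $\hat\beta$ satisfies $l(\beta^\sharp)\ge l(\beta)-C$. It also satisfies $\|\beta^\sharp-\hat\beta\|_\xi\lesssim1/n$ for all $\xi$. For any fixed $\beta'\in\Theta$,
\[
\E\, e^{\{l(\beta')-l(\beta)\}/2}
=e^{-n\{\frac12\psi(\beta)+\frac12\psi(\beta')-\psi(\frac{\beta+\beta'}2)\}}
\le\exp\Big\{-\frac n8\min_{\xi\in\Theta}\|\beta'-\beta\|_\xi^2\Big\}.
\]
Markov's inequality and a union bound over the net complete the proof.
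\end{proof}

\begin{lemma}\label{lem:mult}
Let $n\to\infty$, and let the target $\tau$ be any random vector. On $\cA_n$, apart from an event of probability $o(1)$, the multiplier exists and is unique, and
\[
|\Sigma_\beta^{-1/2}\bar h|=O_P\big(\sqrt{n^{-1}\log n}\big),\qquad
\Sigma_\beta^{1/2}\hat\lambda=\Sigma_\beta^{-1/2}\bar h+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:X} and the definition of $\cA_n$. Equation \eqref{eq:root} says that $\Sigma_\beta^{1/2}\hat\lambda$ is a critical point of
\[
\Lambda(y)=\log\sum_i\exp\{-y\cdot\Sigma_\beta^{-1/2}h_i\}.
\]
We have $\nabla\Lambda(0)=-\Sigma_\beta^{-1/2}\bar h$. The Hessian of $\Lambda$ is the covariance of the $X_i$ under weights proportional to $e^{-y\cdot X_i}$. On $\cA_n$ it is positive definite, so there is at most one critical point.

On the ball $|y|\le n^{-1/3}$, the weights are uniformly $n^{-1}\{1+O_P(n^{-1/12})\}$, by \eqref{eq:X}. The Hessian is therefore $\Id+O_P(n^{-1/12})$ on this ball. Since $|\nabla\Lambda(0)|=o_P(n^{-1/3})$, the values of $\Lambda$ on the boundary exceed $\Lambda(0)$. So $\Lambda$ has a minimizer inside the ball, and it equals $\{\Id+O_P(n^{-1/12})\}\Sigma_\beta^{-1/2}\bar h$.
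\end{proof}

\subsection{The tests and the sample complexity}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
For later use, first let $\beta$ be any point of $\Theta$. Put
\[
\rho=\|\tilde\beta-\beta\|_\beta,\qquad a=\Sigma_\beta^{-1/2}\{\nabla\psi(\tilde\beta)-\nabla\psi(\beta)\},
\]
so that $\Sigma_\beta^{-1/2}\bar h=\bar X-a$. On $\cA_n$, Lemma \ref{lem:mult} gives $|a|=O_P(\sqrt{n^{-1}\log n})$. By \eqref{eq:sc1}, $\rho/(1+C_0\rho)\le|a|$, so $\rho$ satisfies the same bound. When $C_0\rho\le1/2$, integrating \eqref{eq:sc2} gives
\begin{equation}\label{eq:a}
a=\Sigma_\beta^{1/2}(\tilde\beta-\beta)+O(\rho^2).
\end{equation}
By Lemma \ref{lem:mult}, we conclude that on $\cA_n$,
\begin{equation}\label{eq:expansion}
\sqrt n\,\Sigma_\beta^{1/2}(\tilde\beta+\hat\lambda-\beta)=\sqrt n\,\bar X+o_P(1).
\end{equation}

Now let $\beta\in\Theta_0$. Lemma \ref{lem:mle}(a) and \eqref{eq:a} give $|a|=O_P(n^{-1/2})$. Hence $\P(\cA_n)\to1$, and \eqref{eq:normal} follows. The last assertion follows from $\tilde\beta_J=\beta_J$ and \eqref{eq:inv}.
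\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $\Omega=(\Sigma_\beta^{-1})_{JJ}$. Since $\tilde\beta_J=b$, equation \eqref{eq:expansion} shows that on $\cA_n$,
\[
\sqrt n\,\Omega^{-1/2}\hat\lambda_J=\sqrt n\,\Omega^{-1/2}(\beta_J-b)+\xi_n+o_P(1),
\]
where $\xi_n=\sqrt n\,\Omega^{-1/2}(\Sigma_\beta^{-1/2}\bar X)_J$ is asymptotically standard normal. By \eqref{eq:X}, $\Omega^{-1/2}(\hat\Sigma^{-1})_{JJ}\Omega^{-1/2}\to\Id$ in probability. The test rejects outside $\cA_n$, and $\P(\cA_n)\to1$ under the null. Part (a) follows by considering subsequences along which $\sqrt n\,\Omega^{-1/2}(\beta_J-b)$ converges or tends to infinity in norm. Part (b) follows from (a) and \eqref{eq:inv}.

For (c), let $u^*$ be a minimizer in \eqref{eq:eff} at $\beta^0$. Put $\theta_j=u_j^*\mu(T_k)/\mu(T_j)$, with the means taken under $\beta^0$. Then $\theta$ is bounded, and by Theorem \ref{thm:var},
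\begin{equation}\label{eq:direction}
\theta_k=1,\qquad\|\theta\|_{\beta^0}^2=(1+o(1))\,m^{4-r_k}\cI_k(\beta^0).
\end{equation}
Choose $\delta_0$ so that $\beta^0\pm\delta_0\theta\in\Theta$ for all large $m$, and let $\beta^\pm=\beta^0\pm\delta_m\theta$. Then $\|\delta_m\theta\|_{\beta^0}=O(n^{-1/2})$. By \eqref{eq:sc2} and \eqref{eq:X}, the two log-likelihood ratios converge jointly under $\beta^0$ to $\pm\Delta Z-\Delta^2/2$, where $Z$ is standard normal.

Thus the average $R_m$ of the two likelihood ratios converges in law to $R=e^{-\Delta^2/2}\cosh(\Delta Z)$. Since $\E R_m=\E R=1$, the $R_m$ are uniformly integrable. For any test $\phi$ and any $y>0$,
\[
\E_{\beta^0}[\phi R_m]\le\E_{\beta^0}(R_m-y)_++y\,\E_{\beta^0}\phi.
\]
Take for $y$ the value of $R$ at $Z^2=\chi^2_{1,1-\alpha}$. For a test of asymptotic level $\alpha$, the right side is then at most $\Pi_1(\Delta^2)+o(1)$.

Finally, \eqref{eq:sc2} gives $(\Sigma_{\beta^\pm}^{-1})_{kk}=(1+o(1))(\Sigma_{\beta^0}^{-1})_{kk}$. By (a), Test \ref{test:one} has power at least $\Pi_1(\Delta^2)-o(1)$ at each of $\beta^\pm$. Together with the bound on the average power, this identifies both limits.
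\end{proof}

We shall use the following consequence of \eqref{eq:inv}:
\begin{equation}\label{eq:coord}
\theta_k^2\le(\Sigma_\beta^{-1})_{kk}\|\theta\|^2_\beta\lesssim m^{r_k-4}\|\theta\|_\beta^2\qquad(\theta\in\R^K,\ \beta\in\Theta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:two}]
If $\beta=\beta'$, then $\sqrt{n/2}\,\Sigma_\beta^{-1/2}\bar h$ is asymptotically standard normal. The statement on the level follows from \eqref{eq:X} and Lemma \ref{lem:mult}.

In general, the same results give $|\Sigma_\beta^{-1/2}\bar h|=O_P(n^{-1/2})$ on the event that the test accepts. Let $\theta=\beta'-\beta$ and $\rho=\max(\|\theta\|_\beta,\|\theta\|_{\beta'})$. Write
\[
\nabla\psi(\beta')-\nabla\psi(\beta)=\{\nabla\psi(\beta')-\tau\}-\bar h+\{\bar Y-\nabla\psi(\beta)\}.
\]
Applying \eqref{eq:sc1} from either endpoint gives $\rho/(1+C_0\rho)=O_P(n^{-1/2})$ on the acceptance event. By \eqref{eq:coord}, the assumption implies $\sqrt n\,\rho\to\infty$. So the probability of acceptance tends to zero.
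\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
The rate for $n\to\infty$ follows from Lemma \ref{lem:mle}(a) and \eqref{eq:coord}.

To prove (i)$\Rightarrow$(ii), we may pass to subsequences, so only the case of bounded $n$ remains. In that case (i) means $r_k\le3$. Lemma \ref{lem:mle}(b) and \eqref{eq:coord} then give $(\hat\beta_k-\beta_k)^2=O_P(m^{-1}\log m)$.

For (ii)$\Rightarrow$(iii), reject when $|\hat\beta_k|>\delta/2$.

Suppose that (i) fails, so that $nm^{4-r_k}$ is bounded along a subsequence. Take $\beta^0$ and $\theta$ as in \eqref{eq:direction}. By choosing a small fixed $\delta>0$, we can make $n\|\delta\theta\|_{\beta^0}^2$ as small as we like along this subsequence. By \eqref{eq:sc2}, the Kullback--Leibler divergence between the laws of the sample under $\beta^0$ and $\beta^0+\delta\theta$ is then at most $n\|\delta\theta\|^2_{\beta^0}\le1/2$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$. So (iii) fails.
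\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(a) Choose $T_j$ containing $T_k$ with $v_j=d_k$, and put $u_i=(-1)^{e_j-e_i}\cT(T_i,T_j)$. Then $u_k\ne0$, and
\[
M_F(u)=\sum_{A\subseteq E(T_j)}(-1)^{e_j-|A|}\,\cT(F,A)=\mathbf 1\{F=T_j\}.
\]
Thus $u\in\cN_{d_k-1}$, and $r_k\ge d_k$.

(b) For cliques, $\cT(F,T_j)=(v_j)_{v(F)}/\aut(F)$. So $u\in\cN_v$ if and only if $\sum_ju_jv_j(v_j-1)Q(v_j)=0$ for all polynomials $Q$ of degree at most $v-2$. For stars, only stars $F$ contribute, and $\cT(F,T_j)=\binom{e_j}{e(F)}$. The condition becomes $\sum_ju_je_jQ(e_j)=0$ for the same $Q$. In both cases, Vandermonde's determinant shows that $\cN_{K+1}=\{0\}$ and that $\cN_K$ contains a vector with no zero entry.

(c) Two graphs on $d$ vertices have the same deck if and only if they contain equally many copies of each motif with fewer than $d$ vertices. One direction is Kelly's lemma \cite{Kelly}. For the other, the motif counts and $d$ determine the counts of all subgraphs on $d-1$ vertices, and inclusion--exclusion gives the induced counts.

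If the decks agree, then $(0,1,-1)\in\cN_{d-1}$, so $r_2=d$. Conversely, suppose that $(u_1,1,u_3)\in\cN_{d-1}$. Motifs with two or three edges have at most $6\le d-1$ vertices. Summing $M_F(u)=0$ over the motifs with $i$ edges gives $\binom{e_2}i=-u_3\binom{e_3}i$ for $i=2,3$. Hence $e_2=e_3$ and $u_3=-1$, and then $u_1=0$. So the decks agree.
\end{proof}

\subsection{Arbitrary parameters and homomorphism densities}

\begin{proof}[Proof of Theorem \ref{thm:all}]
For a nonempty edge set $S$, let $\zeta_S(x)$ be $\prod_{e\in S}(2x_e-1)$ divided by the conditional probability of the configuration $x|_S$ given the other edges. Conditioning on those edges shows that, for every function $f$,
\begin{equation}\label{eq:dual}
\E[\zeta_Sf]=\E[\partial_Sf].
\end{equation}
In particular $\E\zeta_S=0$. Explicitly,
\[
\zeta_S(x)=\prod_{e\in S}(2x_e-1)\sum_{y\in\{0,1\}^S}e^{g_y(x)},\qquad g_y(x)=\cH(y,x|_{\cE\setminus S})-\cH(x).
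\]
If $D\cap S=\emptyset$, then $|\partial_Dg_y|\le\sum_{e\in S}\sup|\partial_{D\cup e}\cH|$. Otherwise $\partial_Dg_y=-\partial_D\cH$. In both cases \eqref{eq:deriv} gives
\[
|\partial_Dg_y|\lesssim m^{-|V(D)\setminus V(S)|}.
\]
By \eqref{eq:cover}, the same bound holds for $\partial_De^{g_y}$. It then holds for $\partial_D\zeta_S$, as one sees by taking the differences in $D\setminus S$ first. So \eqref{eq:dual} gives $|\E\zeta_S\zeta_{S'}|\lesssim m^{-|V(S')\setminus V(S)|}$.

Two independent uniform copies of $T_j$ share $i$ vertices with probability $O(m^{-i})$. Hence the average $\bar\zeta_j$ of $\zeta_S$ over the copies of $T_j$ satisfies $\E\bar\zeta_j^2\lesssim m^{-v_j}$.

Let $A_{ji}=m^{v_j-2}\,\E\partial_SY_i$, where $S$ is a copy of $T_j$. By \eqref{eq:dual} and Cauchy--Schwarz,
\[
|(A\theta)_j|=m^{v_j-2}\,|\Cov(\bar\zeta_j,\theta\cdot Y)|\lesssim m^{(v_j-4)/2}\|\theta\|_\beta.
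\]
The entries of $A$ are bounded, $A_{jj}\ge1$, and $A_{ji}=0$ unless $T_i$ contains $T_j$. Solving this triangular system over the motifs that contain $T_k$ gives $\theta_k^2\lesssim m^{d_k-4}\|\theta\|_\beta^2$. This is the first assertion. The second follows from Lemma \ref{lem:mle}(b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hom}]
Group the maps $V(T_k)\to[m]$ according to which vertices they identify. This writes the homomorphism density of $T_k$ as $(1+O(1/m))\,t(T_k,G)$ plus a combination of the densities $t(T',G)$ of its proper quotients, with deterministic coefficients $O(1/m)$.

The model is therefore of the form \eqref{eq:model} for the list enlarged by all quotients, with parameter $(\beta,0)+O(1/m)$. If $\beta$ is stable, so is $(\beta,0)$. We use the open set of those $\beta$ for which $(\beta,0)$ lies in the set $\cU$ of the enlarged list. Theorem \ref{thm:var} applies there. The proofs of Lemmas \ref{lem:sc}--\ref{lem:mult}, of \eqref{eq:normal} and of Theorem \ref{thm:test}(a) use only \eqref{eq:four} and the form of an exponential family, so they are unchanged.

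Fix $\delta>0$, and let $\theta\in\Theta-\Theta$ satisfy $|\theta_k|\ge\delta$. Then $\theta\cdot Y=m^2f_{u'}$ on the enlarged list, where $u'=(u,0)+o(1)$ and $u_j=\theta_jp^{e_j}$. By \eqref{eq:res}, $u_k$ is a fixed linear combination of the $M_F(u)$ with $v(F)\le r_k$. Hence \eqref{eq:var} gives $\|\theta\|_\beta^2\gtrsim\delta^2m^{4-r_k}$ for large $m$. This replaces \eqref{eq:coord} in the proof of (i)$\Rightarrow$(ii).

If the list is closed under quotients, the two models differ by a linear change of parameter with matrix $\Id+O(1/m)$. It maps the direction in \eqref{eq:direction} to a bounded direction with the same Fisher norm and with $k$th coordinate $1+O(1/m)$. So the proof of (iii)$\Rightarrow$(i) applies.
\end{proof}

\section{Proofs of the technical lemmas}\label{app:lemmas}

For $y\in\R^{\cE}$, let $\bar y$ be the mean of all entries and $\bar y_i$ the mean over the edges at $i$. Define
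\[
(\mathsf Ly)_{ij}=\gamma_1(\bar y_i+\bar y_j)+(\gamma_0-2\gamma_1)\bar y.
\]
Let $\Psi(y)=(\sigma(\cH_e(y)))_{e\in\cE}$, and suppose that $p$ satisfies \eqref{eq:fixed}. Then $\cH_e(p\mathbf 1)=\logit p+O(1/m)$.

Consider the Jacobian $\Psi'(p\mathbf 1)$. Its diagonal vanishes. Counting the embeddings of the motifs that cover two given adjacent edges shows that its entries for adjacent edges are $\gamma_1/m+O(m^{-2})$. Its entries for disjoint edges are all equal. Differentiating along constant vectors shows that its row sums are $\gamma_0+O(1/m)$. Hence, in the supremum norm,
\begin{equation}\label{eq:jac}
\Psi'(p\mathbf 1)\,y=\mathsf Ly+O(\|y\|_\infty/m).
\end{equation}

By \eqref{eq:deriv}, the coefficient of $x_R$ in $\cH_e$ is $O(m^{-|V(R)\setminus e|})$. There are $O(m^j)$ sets $R$ of bounded size with $|V(R)\setminus e|=j$. So the coefficients of $\cH_e$ have bounded absolute sum.

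\subsection{Concentration of the local fields}

\begin{proof}[Proof of Lemma \ref{lem:field}]
Fix a stable $\beta^*$ with density $p^*$. Since $\gamma_0\ne1$, the implicit function theorem gives a continuous solution $p(\beta)$ of \eqref{eq:fixed} near $\beta^*$, with $p(\beta^*)=p^*$ and with $\gamma_0,\gamma_1$ bounded away from one. We prove the estimate uniformly on a neighbourhood of $\beta^*$, and take $\cU$ to be the union of these neighbourhoods. The local definitions of $p$ agree on overlaps, because the estimate identifies $p$ as $\lim\E x_e$.

\emph{Step 1: a rough bound.} We claim that for each $\varepsilon>0$ there are $c>0$ and a neighbourhood of $\beta^*$ on which, for large $m$,
\begin{equation}\label{eq:rough}
\P_\beta\big(\max_e|\pi_e-p^*|>\varepsilon\big)\le e^{-cm}.
\end{equation}
Let $\rho>0$ be small. The Hamiltonian $\cH$ differs by $O(|\beta-\beta^*|m^2+m)$ from the Hamiltonian at $\beta^*$ defined with homomorphism densities. By (S1) and \cite[Theorem 3.2]{CD}, if $\beta$ is close enough to $\beta^*$, the graph $G'=G-\{1,2\}$ is within cut distance $\rho$ of $p^*$ except with probability $e^{-c'm^2}$. Condition on such a $G'$, and assume also that $|\beta-\beta^*|\le\rho$.

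We use the counting lemma with vertex weights. If $\|W-p^*\|_\square\le\rho$ and $0\le g_a\le1$, then replacing one edge at a time gives
\begin{equation}\label{eq:count}
\int\prod_{ab\in E(F)}W(s_a,s_b)\prod_{a\in V(F)}g_a(s_a)\,ds=(p^*)^{e(F)}\prod_a\int g_a+O(\rho).
\end{equation}
Restricting to injective maps costs only $O(1/m)$.

Let $\nu$ be the empirical distribution of the pairs $(x_{1i},x_{2i})$, $i\ge3$, and let $\nu_1,\nu_2$ be the means of its two coordinates. Embeddings that use both $1$ and $2$ contribute $O(1)$ to $\cH$. Applying \eqref{eq:count} to those that use exactly one of them gives, for large $m$,
\[
\cH=C(G')+m\{\Upsilon(\nu_1)+\Upsilon(\nu_2)+O(\rho)\},
\]
with $\Upsilon$ taken at $\beta^*$. The number of configurations with a given attainable $\nu$ is $\exp\{m\,\mathrm{Ent}(\nu)+O(\log m)\}$, where $\mathrm{Ent}$ is Shannon entropy.

By (S2) and subadditivity of entropy, $\Upsilon(\nu_1)+\Upsilon(\nu_2)+\mathrm{Ent}(\nu)$ is maximized only at $\nu^*=\mathrm{Bernoulli}(p^*)^{\otimes2}$. Given $\rho'>0$, it follows that for $\rho$ small enough, $|\nu-\nu^*|\le\rho'$ except with probability $e^{-c''m}$.

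On this event, apply \eqref{eq:count} to each $T_k$ with the two endpoints of an edge removed, using the weights $1$, $x_{1i}$, $x_{2i}$ and $x_{1i}x_{2i}$. With \eqref{eq:fixed}, this gives $\cH_{12}=\logit p^*+O(\rho+\rho')$. A union bound over the edges proves \eqref{eq:rough}.

\emph{Step 2: a mean-field equation.} Equations of the following type go back to \cite{CDey}. We give a direct proof that, with $\pi=(\pi_e)_{e\in\cE}$ and a suitable constant $C$,
\begin{equation}\label{eq:mf}
\P\big(|\cH_e(x)-\cH_e(\pi)|>Cm^{-1/9}\big)\lesssim e^{-m^{1/9}}.
\end{equation}
The polynomial $\cH_e(y)$ is a bounded linear combination of finitely many averages $\E_\phi\, y_{\phi(R)}$. Here $R$ is the edge set of some $T_k$ with one edge $ab$ removed, and $\phi$ is a uniform injection of $V(T_k)$ into $[m]$ sending $a,b$ to the endpoints of $e$ in a given order. It suffices to treat one such average.

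Let $w=\lceil m^{1/3}\rceil$, and draw $\phi_1,\dots,\phi_w$ independently of each other and of $x$. Write $R_i=\phi_i(R)$. By Hoeffding's inequality, conditionally on $x$,
\begin{equation}\label{eq:sample}
\Big|\frac1w\sum_iy_{R_i}-\E_\phi\,y_{\phi(R)}\Big|\le m^{-1/9}\qquad\text{for }y=x\text{ and }y=\pi,
\end{equation}
except with probability $4e^{-2m^{1/9}}$.

Let $\mathcal D$ be the event that the images of the $\phi_i$ are disjoint outside $e$. It is independent of $x$ and has probability $1-O(w^2/m)\ge1/2$. Fix the $\phi_i$ in $\mathcal D$. The $R_i$ are then disjoint, and their union $S$ has $O(w)$ edges and vertices.

Condition on $x$ outside $S$, and let $x^0$ be $x$ with its entries in $S$ set to zero. By \eqref{eq:deriv},
\[
\Big|\cH(x)-\cH(x^0)-\sum_{f\in S}\cH_f(x^0)x_f\Big|
\le\sum_{B\subseteq S,\,|B|\ge2}|\partial_B\cH(x^0)|
\lesssim\sum_{3\le v\le\max_kv_k}w^vm^{2-v}\lesssim1.
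\]
So the conditional law of $x|_S$ has a bounded density with respect to the product law with means $\pi_f(x^0)$. Under that product law the $x_{R_i}$ are independent. Also $\pi_f(x^0)=\pi_f(x)+O(w/m)$, by \eqref{eq:deriv}. Hoeffding's inequality now gives
\[
\Big|\frac1w\sum_i(x_{R_i}-\pi_{R_i})\Big|\le2m^{-1/9},
\]
except with conditional probability $O(e^{-2m^{1/9}})$. Combining this with \eqref{eq:sample} and dividing by $\P(\mathcal D)$ proves \eqref{eq:mf}.

\emph{Step 3: conclusion.} Let $y=\pi-p\mathbf 1$, and note that $\pi=\Psi(x)$. Shrink the neighbourhood so that $|p-p^*|\le\varepsilon$. By \eqref{eq:rough}, \eqref{eq:mf}, \eqref{eq:jac} and Taylor's formula, outside an event of probability smaller than every power of $m$,
\[
\|y\|_\infty\le2\varepsilon,\qquad\|y-\mathsf Ly\|_\infty\lesssim\|y\|_\infty^2+m^{-1/9}.
\]
For $g=y-\mathsf Ly$, averaging gives
\[
\bar g=(1-\gamma_0)\bar y,\qquad
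\bar g_i=(1-\gamma_1)\bar y_i-(\gamma_0-\gamma_1)\bar y+O(\|y\|_\infty/m).
\]
Solving in turn for $\bar y$, $\bar y_i$ and $y$ shows that $\|y\|_\infty\lesssim\|g\|_\infty$. These implied constants do not depend on $\varepsilon$. Taking $\varepsilon$ small, we obtain $\|y\|_\infty\lesssim m^{-1/9}$. Since $\cH_e$ is bounded, the lemma follows.
\end{proof}

\subsection{Bounds of every order on the cluster coefficients}

\begin{proof}[Proof of Lemma \ref{lem:cluster}]
Put $\eta=1/18$.

\emph{Step 1: a weak bound.} Condition on $x$ outside $S$, and let $x^0$ be $x$ with its entries in $S$ set to zero. With respect to $\mathrm{Bernoulli}(p)^{\otimes S}$, the conditional law of $x|_S$ has density proportional to $\prod_{\emptyset\ne D\subseteq S}(1+\epsilon_Dx_D)$, where
\[
\epsilon_{\{e\}}=e^{\cH_e(x^0)-\logit p}-1,\qquad\epsilon_D=e^{\partial_D\cH(x^0)}-1\quad(|D|\ge2).
\]
The normalizing constant is bounded away from zero. We have $\cH_e(x^0)=\cH_e(x)+O(1/m)$, and $v-2\ge v/3$ for $v\ge3$. So Lemma \ref{lem:field} and \eqref{eq:deriv} show that $\epsilon_D$ is $O(m^{-\eta v(D)})$ in every $L^N$.

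Expand the product and integrate it against $\prod_{e\in S}(x_e/p-1)$. Only covers of $S$ contribute. By H\"older's inequality,
\[
\E\prod_{e\in S}(x_e/p-1)=O(m^{-\eta v(S)}).
\]
The left side is $\widehat{e^g}(S)$ for $g(A)=\log\{\mu(A)/p^{|A|}\}$. In \eqref{eq:cover}, the covers that contain the block $S$ sum to $e^{\hat g(S)}-1$ times $\prod_{\emptyset\ne D\subsetneq S}e^{\hat g(D)}$, and this last product is bounded away from zero. Induction on $|S|$ therefore gives $\hat g(S)=O(m^{-\eta v(S)})$. Hence $\mu(S)=p^{|S|}+o(1)$, and
\begin{equation}\label{eq:weak}
|c(S)|\lesssim m^{-\eta v(S)}\qquad(|S|\ge2).
\end{equation}

\emph{Step 2: a polynomial approximation of $\pi_e$.} Let $e=\{1,2\}$ and $N\ge2$. Let $Q$ be the Taylor polynomial of $\sigma$ of degree $N-1$ at $\logit p$. Using $x_f^2=x_f$, write
\[
Q(\cH_e(x))=\sum_Rb(R)\,x_R\qquad(x\in\{0,1\}^{\cE}).
\]
The sum is over sets $R\subseteq\cE\setminus\{e\}$ whose size is bounded in terms of $N$. Lemma \ref{lem:field} and the bound on the coefficients of $\cH_e$ give
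\begin{equation}\label{eq:poly}
\E\Big|\pi_e-\sum_Rb(R)x_R\Big|\lesssim m^{-N/9},\qquad|b(R)|\lesssim m^{-|V(R)\setminus e|}.
\end{equation}
In particular, the sets $R$ that contain $j\ge0$ given vertices outside $e$ have total weight $\sum|b(R)|=O(m^{-j})$.

The reduction $x_f^2=x_f$ affects only those terms in which two factors share a vertex outside $e$. Their coefficients have absolute sum $O(1/m)$. Differentiating at $p\mathbf 1$ and using \eqref{eq:jac}, we obtain, for all $y\in\R^{\cE}$,
\begin{equation}\label{eq:linear}
\sum_Rb(R)\,p^{|R|-1}\sum_{f\in R}y_f=(\mathsf Ly)_e+O(\|y\|_\infty/m).
\end{equation}

\emph{Step 3: the bound improves itself.} For $s\ge\eta$, let $\omega_s(t)=\min(t,\eta t+s)$. Consider the statement
\[
(\mathrm B_s):\qquad|c(S)|\lesssim m^{-\omega_s(v(S)-2)}\quad\text{for nonempty $S$ of any bounded size.}
\]
By \eqref{eq:weak}, $(\mathrm B_\eta)$ holds. We show that $(\mathrm B_s)$ implies $(\mathrm B_{s+\eta})$. For any given bound on $|S|$, finitely many such steps then give \eqref{eq:cluster}.

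Write $\omega=\omega_s$ and $\omega^+=\omega_{s+\eta}$. The function $\omega$ is increasing and subadditive. For integers $t,t'\ge1$ and $1\le j\le t$, direct comparison of the minima gives
\begin{equation}\label{eq:omega}
\omega(t+1)\ge\omega^+(t),\qquad\omega(t)+\omega(t')\ge\omega^+(t+t'),\qquad j+\omega(t-j)\ge\omega^+(t).
\end{equation}

There is nothing to prove if $|S|=1$. So let $S=B\cup e$, where $B\ne\emptyset$ and $e=\{1,2\}\notin B$. Put
\[
t=|V(B)\setminus e|=v(S)-2\ge1.
\]
For an edge set $R$, let $\Gamma(R)$ be the M\"obius transform at $B$ of the function $A\mapsto\mu(A\cup R)/\mu(A)$. For $A\subseteq B$ we have $\mu(A\cup e)=\E x_A\pi_e$. Taking $N=9t$ in \eqref{eq:poly} therefore gives
\begin{equation}\label{eq:master}
\Gamma(\{e\})=\sum_Rb(R)\,\Gamma(R)+O(m^{-t}).
\end{equation}

We have $\Gamma(\emptyset)=0$. For nonempty $R$, formula \eqref{eq:cover} gives
\begin{equation}\label{eq:Gamma}
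\Gamma(R)=\mu(R)\sum_{\text{covers }\mathcal C\text{ of }B}\ \prod_{D\in\mathcal C}\big(e^{a_R(D)}-1\big),
\end{equation}
where
\[
a_R(D)=\begin{cases}\sum_{\emptyset\ne R'\subseteq R}c(D\cup R')&\text{if }D\cap R=\emptyset,\\-c(D)&\text{otherwise.}\end{cases}
\]
Each set appearing in $a_R(D)$ contains both $D$ and an edge of $R$. So $(\mathrm B_s)$ gives
\begin{equation}\label{eq:aR}
|a_R(D)|\lesssim m^{-\omega(|V(D)\setminus V(R)|)}.
\end{equation}

Call $R$ \emph{generic} if $V(R)\cap V(B)\subseteq e$. Suppose first that $R$ is not generic, and contains exactly $j\ge1$ vertices of $V(B)\setminus e$. By \eqref{eq:Gamma}, \eqref{eq:aR} and subadditivity, $\Gamma(R)=O(m^{-\omega(t-j)})$. These sets have total weight $O(m^{-j})$. By \eqref{eq:omega}, they contribute $O(m^{-\omega^+(t)})$ to \eqref{eq:master}.

Now let $R$ be generic; this includes $R=\{e\}$. Then $R\cap B=\emptyset$. Every block $D\subseteq B$ has a vertex outside $e$, and no such vertex lies in $V(R)$. By \eqref{eq:aR} and the middle inequality in \eqref{eq:omega}, the covers with at least two blocks contribute $O(m^{-\omega^+(t)})$ to \eqref{eq:Gamma}. For the same reason, $e^{a_R(B)}-1=a_R(B)+O(m^{-\omega^+(t)})$. In $a_R(B)$, the terms with $|R'|\ge2$ have $v(B\cup R')\ge t+3$, so they are $O(m^{-\omega(t+1)})$. Thus
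\begin{equation}\label{eq:generic}
\Gamma(R)=\mu(R)\sum_{f\in R}c(B\cup f)+O(m^{-\omega^+(t)}).
\end{equation}

Choose distinct vertices $w,w'$ outside $V(B)\cup e$, and put
\[
c_1=c(B\cup\{1,w\}),\qquad c_2=c(B\cup\{2,w\}),\qquad c_0=c(B\cup\{w,w'\}),
\]
where in each case one edge is added to $B$. Let $f\ne e$ be an edge of a generic $R$. By symmetry, $c(B\cup f)$ equals $c_1$, $c_2$ or $c_0$, according as $f$ contains $1$, contains $2$, or contains neither. Let $y_f$ denote this value for every $f\ne e$, and put $y_e=0$.

Insert \eqref{eq:generic} into \eqref{eq:master}. In the resulting sum $\sum_Rb(R)\mu(R)\sum_{f\in R}y_f$, replace $\mu(R)$ by $p^{|R|}$ and include the nongeneric $R$. This costs $o(\|y\|_\infty)$. By \eqref{eq:linear}, after division by $\mu(e)=p+o(1)$,
\begin{equation}\label{eq:closed}
c(S)=\gamma_1(c_1+c_2)+(\gamma_0-2\gamma_1)c_0+o\big(\max_i|c_i|\big)+O(m^{-\omega^+(t)}).
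\end{equation}

Each of the three sets defining the $c_i$ is either isomorphic to $S$ or has more vertices than $S$. In the latter case $c_i=O(m^{-\omega(t+1)})=O(m^{-\omega^+(t)})$. There are three possibilities.
\begin{itemize}
\item If $1,2\in V(B)$, all three sets have more vertices than $S$.
\item If exactly one of them, say $1$, lies in $V(B)$, then $c_1=c(S)$ and the other two sets have more vertices.
\item If $1,2\notin V(B)$, then $c_0=c_1=c_2=c(S)$.
\end{itemize}
In these three cases, \eqref{eq:closed} reads
\[
(1-\gamma+o(1))\,c(S)=O(m^{-\omega^+(t)}),
\]
with $\gamma=0$, $\gamma_1$ and $\gamma_0$ respectively. By (S3), this proves $(\mathrm B_{s+\eta})$, and hence \eqref{eq:cluster}.

\emph{Step 4: the two covariance sums.} Let $X=\sum_gx_g$, where $g$ runs either over all edges or over the edges at vertex $1$. Put $\chi_f=\Cov(X,x_f)$, which is bounded by \eqref{eq:cluster}. Conditioning on the edges other than $e=\{1,2\}$ gives
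\begin{equation}\label{eq:ibp}
\Cov(X,x_e-\pi_e)=\E\,\pi_e(1-\pi_e)=pq+o(1).
\end{equation}

For a nonempty set $R$ and an edge $g$ with $j=|g\setminus V(R)|$, we claim that
\[
\Cov(x_g,x_R)=p^{|R|-1}\sum_{f\in R}\Cov(x_g,x_f)+o(m^{-j}).
\]
For $j=0$, this follows from $\mu(S)=p^{|S|}+o(1)$. For $j\ge1$, we have
\[
\Cov(x_g,x_R)=\mu(g)\mu(R)\Big(\exp\sum_{\emptyset\ne R'\subseteq R}c(R'\cup g)-1\Big).
\]
The terms with $|R'|=1$ are $O(m^{-j})$ and the others are $O(m^{-j-1})$, which gives the claim.

There are $O(m^j)$ edges $g$ with a given $j$. Summing over $g$ therefore yields
\[
\Cov(X,x_R)=p^{|R|-1}\sum_{f\in R}\chi_f+o(1).
\]
Now use \eqref{eq:poly} with $N=27$, together with $|X|\le m^2$ and \eqref{eq:linear}. Equation \eqref{eq:ibp} becomes
\[
\chi_e-(\mathsf L\chi)_e=pq+o(1).
\]
If $X$ counts all edges, then $\chi$ is constant and $(\mathsf L\chi)_e=\gamma_0\chi_e$. If $X$ is the degree of vertex $1$, then $\chi_f=\chi_e$ when $1\in f$, and $\chi_f=O(1/m)$ otherwise, by \eqref{eq:cluster}. In that case $(\mathsf L\chi)_e=\gamma_1\chi_e+O(1/m)$. This proves \eqref{eq:susc}.
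\end{proof}

\end{document}
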